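# A Short Proof of State Abstraction for Golog Programs, with a Corrected Statement

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite Golog program induces a first-order partition of the situations. The main theorem of Beck and Lakemeyer asserts that expected rewards are constant on the cells of this partition. We show that the theorem is false as printed, and that no finite partition can make it true. We then give a short proof of a corrected theorem, which covers all finite programs, including those with stochastic actions and unrestricted choice of arguments. The corrected theorem identifies an argument by a formula that it satisfies, as the QGolog interpreter does, and we prove that this loses no attainable value. The proof reads the partition and the expected reward off a single table, which reduces the induction to two short cases.

*Keywords:* Situation Calculus, Golog, State Abstraction, Bisimulation

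## 1 Introduction

An agent that learns how to execute a nondeterministic program cannot treat every situation separately. Beck and Lakemeyer [1] therefore compute from a finite Golog program $\delta$ a finite partition $\mathcal P(\delta)$, and let the agent share its experience within each cell. They justify this in terms of the *deterministic versions* of $\delta$, which fix a branch for every nondeterministic branching and a constant for every choice of argument. The value $\hat R$ of a version is the pair of its expected reward and its probability of success. Their main theorem and its companion (Theorems 5.5 and 5.6 of [1]) make the following claims.

- **(A)** If a deterministic version has different values in two situations, then these situations lie in different cells.
- **(B)** If two versions are optimal in two respective situations, and their values differ in at least one of them, then these situations lie in different cells.

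Neither claim can be proved as printed, because both are false (Section 5). We prove that they hold for every finite program, with the partition of [1] unchanged, after two corrections that the interpreter of [1] already implements. First, an argument is chosen when its choice point is reached, and is specified by a formula instead of a name. Second, failure earns a constant penalty. Alternatively, one can keep the original failure reward and split the failure cells by it. With that splitting, (A) holds word for word for programs without choice of arguments.

Two hypotheses also need to be made precise. A chosen argument may influence outcome probabilities only through the conditions declared for that purpose, and in (B) equally good values must count as a tie.

The simplification comes from giving all constructs other than choices a common form. One lemma, read directly from the formula that defines a cell, then yields (A) in a few lines, and (B) needs no case analysis of its own.

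Section 2 fixes the setting and Section 3 defines partitions and values. Section 4 contains the proof. Section 5 gives the counterexamples, and the last two sections discuss earlier work and conclude.

## 2 The Situation Calculus and Golog

Let $\mathcal D$ be a consistent basic action theory [10] with relational fluents. As in [1], the object terms are variables and countably infinitely many constants with unique names, and the initial theory decides every fluent sentence about $S_0$. Formulas are situation-suppressed. They quantify over objects only, as do the right-hand sides of the precondition and successor-state axioms. We write $Poss(a)$ for the precondition formula of $a$. We assume that infinitely many constants occur in $\mathcal D$ only in the unique names axioms, which is automatic if the other axioms are finite in number.¹

The only external result we use is the regression theorem [10, Theorem 4.5.4]: for every formula $\phi$ and primitive action term $a$, the regressed formula $Regr_a(\phi)$ satisfies
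$$\mathcal D\models \phi[do(a,s)]\equiv Regr_a(\phi)[s].$$

A *point* $x=(\nu,\sigma)$ consists of an assignment $\nu$ of constants to variables and a ground situation $\sigma$. We write $x\models\phi$ for $\mathcal D\models(\phi\nu)[\sigma]$. The point $x[v/c]$ reassigns $v$ to $c$, and $a\cdot x$ is $(\nu,do(a\nu,\sigma))$. Thus
$$x\models Regr_a(\phi)\quad\text{iff}\quad a\cdot x\models\phi. \tag{2.1}$$

**Lemma 2.1**
Satisfaction at points respects the Boolean connectives. Moreover, $x\models\exists v.\phi$ iff $x[v/c]\models\phi$ for some constant $c$.

*Proof.* Regression and the unique names axioms for actions turn a sentence about a ground situation into a fluent sentence about $S_0$. So all models of $\mathcal D$ agree on it, which gives the first claim.

Suppose $x\models\exists v.\phi$, and take a witness in some model. If no constant names it, choose a constant that occurs neither in the sentence at hand nor in $\mathcal D$ outside the unique names axioms, and reinterpret it as the witness. The result is still a model of $\mathcal D$. In either case the instance of $\phi$ for some constant holds in one model, and hence in all. The converse is immediate. ■

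A *partition* is a finite set of formulas, called *cells*, exactly one of which holds at each point. The numerical data are given on partitions.

- The reward $rew$ equals $r_j$ on the cell $\phi_j^{rew}$ of a partition $\mathcal P^{rew}$.
- The reward $fail$ for a failed test or an impossible action equals $e_j$ on the cell $\phi_j^{fail}$ of a partition $\mathcal P^{fail}$.
- Each stochastic action term $a_{st}$ in the program has primitive outcomes $n_1,\dots,n_k$ and a partition $\{\theta_j\}_j$. At every point satisfying $\theta_j$, outcome $n_i$ has probability $p_{ji}$. The numbers $p_{ji}$ are arbitrary and need not be known.

For ground terms, the last item is the conformity condition of [1]. For terms with variables, it says that arguments affect the probabilities only through the $\theta_j$, as in the experiments of [1].

Programs are finite in the sense of [1]. We unfold procedure calls and bounded loops, flatten sequences, end every program with $nil$, and give every **pick** its own variable. What remains is built from primitive actions, stochastic actions, tests, conditionals, $\mathbf{nondet}(\delta_1,\dots,\delta_n)$ and $\mathbf{pick}(v,\eta)$.

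¹ This is used only for the witness property in Lemma 2.1, on which [1] also relies. Some such assumption is needed: a complete theory can say that exactly one object has a property and that no constant names it.

## 3 Partitions Induced by Golog Programs

We unfold a program into a tree whose nodes are remaining programs. Distinct nodes are kept apart even if they have the same text. A *configuration* is a pair $\kappa=(\delta,x)$ of a node and a point.

There are two kinds of *choice nodes*, at which a configuration has *options*.

- For $\delta=[\mathbf{nondet}(\delta_1,\dots,\delta_n);\rho]$, the options are $([\delta_i;\rho],x)$ for $1\le i\le n$.
- For $\delta=[\mathbf{pick}(v,\eta);\rho]$, the options are $([\eta;\rho],x[v/c])$ for all constants $c$.

At any other node, $x$ satisfies the guard of exactly one row of Table 1, where a line mentioning $j$ stands for one row for each $j$. That row supplies a pair $b\in\mathbb R^2$ and *successors* $\kappa_i$ with weights $w_i$.

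| Node $\delta$ | Guard | $b$ | Successors of $(\delta,x)$ | Weights |
|---|---|---|---|---|
| $nil$ | $\phi_j^{rew}$ | $\langle r_j,1\rangle$ | none | |
| $[a;\rho]$ | $Poss(a)\wedge\phi_j^{rew}$ | $\langle r_j,0\rangle$ | $(\rho,a\cdot x)$ | $1$ |
| | $\neg Poss(a)\wedge\phi_j^{fail}$ | $\langle e_j,0\rangle$ | none | |
| $[\vartheta?;\rho]$ | $\vartheta$ | $\langle0,0\rangle$ | $(\rho,x)$ | $1$ |
| | $\neg\vartheta\wedge\phi_j^{fail}$ | $\langle e_j,0\rangle$ | none | |
| $[\mathbf{if}\ \vartheta\ \mathbf{then}\ \delta_1\ \mathbf{else}\ \delta_2;\rho]$ | $\vartheta$ | $\langle0,0\rangle$ | $([\delta_1;\rho],x)$ | $1$ |
| | $\neg\vartheta$ | $\langle0,0\rangle$ | $([\delta_2;\rho],x)$ | $1$ |
| $[a_{st};\rho]$ | $\theta_j$ | $\langle0,0\rangle$ | $([n_i;\rho],x)$, $1\le i\le k$ | $p_{ji}$ |

TABLE 1. One step at a node without a choice.

The children of a node are the nodes named in its options or successors. The tree is finite, since children are shorter programs if a stochastic action counts as longer than a primitive one.

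**Definition 3.1**
The set $\mathcal P(\delta)$ consists of the following formulas.

1. At a node of Table 1: all $g\wedge\bigwedge_i\psi_i$, where $g$ is the guard of a row and $\psi_i$ ranges over the partition of that row's $i$th successor node. For the successor $(\rho,a\cdot x)$, the conjunct $\psi_i$ is replaced by $Regr_a(\psi_i)$.
2. At a **nondet** node: all $\bigwedge_i\psi_i$ with $\psi_i\in\mathcal P([\delta_i;\rho])$.
3. At a **pick** node: all conjunctions that contain, for each $\psi\in\mathcal P([\eta;\rho])$, exactly one of $\exists v.\psi$ and $\neg\exists v.\psi$.

By induction from the leaves, a point satisfies exactly one choice of guard, conjuncts and signs. Hence $\mathcal P(\delta)$ is a partition. We call two configurations *equivalent*, written $\kappa\sim\lambda$, if they have the same node $\delta$ and their points satisfy the same cell of $\mathcal P(\delta)$.

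**Definition 3.2**
A *strategy* $\pi$ selects an option $\pi(\kappa)$ for every configuration $\kappa$ at a choice node. Its *value* is
$$R_\pi(\kappa)=\begin{cases}R_\pi(\pi(\kappa))&\text{at a choice node,}\\ b+\sum_i w_i\,R_\pi(\kappa_i)&\text{otherwise.}\end{cases}\tag{3.1}$$
The strategy is *abstract* if $\kappa\sim\lambda$ implies $\pi(\kappa)\sim\pi(\lambda)$.

The components of $R_\pi$ are the expected reward and the probability of success. For a closed program we fix an initial assignment and write $(\delta,\sigma)$ for the starting configuration.

A deterministic version is the special strategy that always uses the same branch or constant for a given occurrence of **nondet** or **pick** in the program text. A policy of the QGolog interpreter instead names, for each remaining program and cell, either a branch or a cell $\psi\in\mathcal P([\eta;\rho])$ that the argument must satisfy. Every such policy is abstract, whichever witnesses it uses.

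Two choices of $fail$ recover the definitions of [1], clause by clause.

- If $fail$ is constant and $\mathcal P^{fail}=\{true\}$, then $\mathcal P(\delta)$ is the partition of [1].
- If $fail=rew$ and $\mathcal P^{fail}=\mathcal P^{rew}$, then the value of a deterministic version is the $\hat R$ of [1].

The printed claims combine the partition of the first choice with the value of the second. Our results hold for every choice of $fail$, provided it is used in both definitions.

## 4 Expected Rewards Within a Cell

A cell records what is needed to match one step of execution.

**Lemma 4.1**
Let $\kappa\sim\lambda$.

1. At a node of Table 1, the same row applies to both, and $\kappa_i\sim\lambda_i$ for all $i$.
2. At a choice node, every option of $\kappa$ is equivalent to an option of $\lambda$.

*Proof.* Write $\kappa=(\delta,x)$ and $\lambda=(\delta,y)$, and consider their common cell. At a node of Table 1, its guard fixes the row and its other conjuncts fix the cells of the successors, using (2.1) for a primitive action. At a **nondet** node, its $i$th conjunct fixes the cell of the $i$th option.

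At a **pick** node, let $\psi\in\mathcal P([\eta;\rho])$ be the cell of $x[v/c]$. Then $x\models\exists v.\psi$, so the common cell contains this conjunct and $y\models\exists v.\psi$. By Lemma 2.1, $y[v/d]\models\psi$ for some constant $d$. ■

This gives the corrected form of (A).

**Theorem 4.2**
For every finite program and every abstract strategy $\pi$, if $\kappa\sim\lambda$ then $R_\pi(\kappa)=R_\pi(\lambda)$. In particular, if $R_\pi(\delta,\sigma_1)\ne R_\pi(\delta,\sigma_2)$, then $\sigma_1$ and $\sigma_2$ satisfy distinct formulas of $\mathcal P(\delta)$.

*Proof.* We use induction on the height of the node. At a choice node, $\pi(\kappa)\sim\pi(\lambda)$ because $\pi$ is abstract. At any other node, Lemma 4.1(1) gives the same $b$, the same weights and equivalent successors. In both cases the induction hypothesis makes the right-hand sides of (3.1) equal. ■

Restricting attention to abstract strategies costs nothing. Any value that an arbitrary strategy attains in one situation is attained throughout that situation's cell by a single abstract strategy.

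**Theorem 4.3**
For every strategy $\pi$ and configuration $\kappa$, there is an abstract strategy $\pi^*$ such that $R_{\pi^*}(\lambda)=R_\pi(\kappa)$ for all $\lambda\sim\kappa$. If the branches chosen by $\pi$ do not depend on the point, then $\pi^*$ chooses the same branches.

*Proof.* Call a configuration *visited* if it occurs when $R_\pi(\kappa)$ is evaluated by (3.1). A visited configuration passes at most one point to each child. So each node of the tree, and hence each equivalence class, has at most one visited configuration.

In every class at a choice node, select a representative $\mu$, taking the visited configuration if there is one. Put $\pi^*(\mu)=\pi(\mu)$. For every other $\mu'\sim\mu$, let $\pi^*(\mu')$ be an option equivalent to $\pi(\mu)$, which exists by Lemma 4.1(2).

Then $\pi^*$ is abstract. It agrees with $\pi$ on all visited configurations, so $R_{\pi^*}(\kappa)=R_\pi(\kappa)$, and Theorem 4.2 extends this to all $\lambda\sim\kappa$. The last claim holds because equivalent options lie at the same node. ■

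For (B), fix any function $f$ from $\mathbb R^2$ to a totally ordered set, and rank the strategies for $\delta$ by $u_\pi(\sigma)=f(R_\pi(\delta,\sigma))$.²

**Theorem 4.4**
Let $\Pi$ be any set of abstract strategies, and let $\pi_i$ maximize $u_\pi(\sigma_i)$ over $\Pi$ for $i=1,2$. If $u_{\pi_1}$ and $u_{\pi_2}$ differ at $\sigma_1$ or at $\sigma_2$, then $\sigma_1$ and $\sigma_2$ satisfy distinct formulas of $\mathcal P(\delta)$.

*Proof.* Otherwise $u_\pi(\sigma_1)=u_\pi(\sigma_2)$ for all $\pi\in\Pi$, by Theorem 4.2. Then $\pi_1$ and $\pi_2$ maximize the same function, so they tie in both situations. ■

If $\Pi$ contains all abstract strategies, Theorem 4.3 shows that these maximizers are optimal among all strategies.

Finally, we return to deterministic versions $\delta_D$. For $fail=rew$, the following is a statement about the original $\hat R$.

**Corollary 4.5**
Let $\sigma_1$ and $\sigma_2$ lie in the same cell of $\mathcal P(\delta)$.

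1. If $\delta$ contains no **pick**, every deterministic version has the same value in $\sigma_1$ and $\sigma_2$.
2. Suppose no **pick** node lies below a stochastic action in the tree. Then for every version $\delta_D$ there is a version $\delta'_D$, differing only in the picked constants, with $R_{\delta_D}(\delta,\sigma_1)=R_{\delta'_D}(\delta,\sigma_2)$.

*Proof.* In the first case every version is abstract, so Theorem 4.2 applies.

In the second case, apply Theorem 4.3 to $\delta_D$ and $(\delta,\sigma_1)$. Started in $\sigma_2$, the strategy $\pi^*$ follows a single path until it stops or meets a stochastic action. All **pick** nodes that it visits lie on this path, so they stem from distinct occurrences in the text. Let $\delta'_D$ use the constants chosen there, arbitrary constants elsewhere, and the branches of $\delta_D$. From $\sigma_2$ it makes the same decisions as $\pi^*$, and so it has the required value. ■

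Any program can be made to satisfy the hypothesis of part 2 by moving all its **pick** binders to the front. This may change the partition, but it leaves the set of deterministic versions unchanged.

² The printed hypothesis of (B) compares the pairs themselves. This is the same condition when $f$ is injective. If $f$ ties two different optimal pairs, the printed hypothesis holds even for $\sigma_1=\sigma_2$, so ties must be excluded.

## 5 Limitations of the Original Statement

The examples use one fluent $F$, initially empty, and actions $mark(v)$ and $noop$ that are always possible:
$$F(v,do(a,s))\equiv a=mark(v)\vee(a=noop\wedge F(v,s)).$$
In $\sigma_c=do(mark(c),S_0)$, the fluent holds of $c$ alone. Let $c$ and $d$ be distinct constants, and let $f(r,p)=r+p$. All rewards are $0$ unless stated otherwise.

**Example 5.1** (Arguments cannot be compared by name)
Let $\delta=\mathbf{pick}(v,F(v)?)$. The version $F(c)?$ has value $\langle0,1\rangle$ in $\sigma_c$, where it is the unique optimum, and value $\langle0,0\rangle$ in $\sigma_d$. So each of (A) and (B) requires the infinitely many situations $\sigma_c$ to lie in pairwise different cells. No finite partition achieves this.

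**Example 5.2** (Failure must be treated consistently)
Let the reward be $1$ where $F(c)$ holds and $0$ elsewhere, and let $\delta=[false?;nil]$. The only satisfiable cell in the partition of [1] is $\neg false$. Yet $\hat R$ is $\langle1,0\rangle$ in $\sigma_c$ and $\langle0,0\rangle$ in $\sigma_d$. Thus (A) fails even for a deterministic program.

**Example 5.3** (The time of a choice matters)
Let $toss(c)$ have outcomes $mark(c)$ and $noop$, each with probability $1/2$ under the single condition $true$. Let $\delta=[toss(c);\mathbf{pick}(v,F(v)?)]$. Starting from $\sigma_c$ or $\sigma_d$, either outcome leaves exactly one object in $F$, so the two situations share a cell. In $\sigma_c$, the version that picks $c$ succeeds with certainty. In $\sigma_d$, no version succeeds with probability above $1/2$. Hence even the best value of a deterministic version can vary within a cell, and the hypothesis of Corollary 4.5(2) cannot be dropped.

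**Example 5.4** (Conformity must extend across arguments)
Let $try(v)$ have two outcomes, $noop$ and an action that is never possible. Suppose $noop$ has a probability $q_v$ that is independent of the situation, with $q_c\ne q_d$. For each fixed argument, this conforms to the single condition $true$. For $\mathbf{pick}(v,[F(v)?;try(v)])$, the situations $\sigma_c$ and $\sigma_d$ share a cell, but their optimal values are $\langle0,q_c\rangle$ and $\langle0,q_d\rangle$. So conformity for each argument separately is not enough.

## 6 Related Work

The partition, its treatment of **pick**, the value recursion and the selection of arguments by formulas are all due to Beck and Lakemeyer [1]. They build on the program-induced partitions of Finzi and Lukasiewicz [6] and on the symbolic dynamic programming of Boutilier, Reiter and Price [2]. We know of no other proof or correction of (A) and (B). Our argument differs from that of [1] in three respects.

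- The proof of (A) in [1] traces a difference of values back through each construct separately. Here the constructs are listed once, in the definitions, and the induction only distinguishes choice nodes from the others.
- That proof dismisses **pick** on the ground that its deterministic versions begin with other constructs. This step needs $\mathcal P(\delta)$ to refine $\mathcal P(\delta_D)$, which fails in Example 5.1. Lemma 4.1(2) replaces it.
- The proof of (B) in [1] is a second case analysis. Here (B) follows directly from (A).

The method is a standard one. Lemma 4.1 is a bisimulation property in the tradition of Larsen and Skou [7] and of Dean and Givan [3]. Matching different actions in equivalent states, and lifting policies along the match, is the idea behind the homomorphisms of Ravindran and Barto [9]. The cells at a **pick** node resemble Hintikka formulas, and the exchange of witnesses is a step of the Ehrenfeucht–Fraïssé game [5]. Bindings of **pick** variables are also kept apart from the program by De Giacomo et al. [4]. Lemma 2.1 reproves the witness property that [1] derives from Levesque [8].

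## 7 Conclusions

The abstraction theorem of [1] is false for deterministic versions that name their arguments. For strategies that choose arguments by their cells, and with failure treated consistently, it holds for all finite programs by a short induction. These strategies include the policies of the QGolog interpreter, and they attain every value that any strategy attains. Under the hypotheses of Section 2, the induced partitions therefore do justify sharing values and optimal choices among the situations of a cell.

## References

[1] Daniel Beck and Gerhard Lakemeyer. Reinforcement learning for Golog programs with first-order state-abstraction. *Logic Journal of the IGPL*, 20(5), 2012.

[2] Craig Boutilier, Raymond Reiter, and Bob Price. Symbolic dynamic programming for first-order MDPs. In *Proceedings of IJCAI*, pages 690–700, 2001.

[3] Thomas Dean and Robert Givan. Model minimization in Markov decision processes. In *Proceedings of AAAI*, 1997.

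[4] Giuseppe De Giacomo, Yves Lespérance, Fabio Patrizi, and Sebastian Sardina. Verifying ConGolog programs on bounded situation calculus theories. In *Proceedings of AAAI*, 2016.

[5] Heinz-Dieter Ebbinghaus and Jörg Flum. *Finite Model Theory*. Springer, 1995.

[6] Alberto Finzi and Thomas Lukasiewicz. Adaptive multi-agent programming in GTGolog. In *KI 2006*, volume 4314 of *Lecture Notes in Computer Science*, pages 389–403. Springer, 2007.

[7] Kim G. Larsen and Arne Skou. Bisimulation through probabilistic testing. *Information and Computation*, 94(1):1–28, 1991.

[8] Hector Levesque. A completeness result for reasoning with incomplete first-order knowledge bases. In *Proceedings of KR*, 1998.

[9] Balaraman Ravindran and Andrew G. Barto. SMDP homomorphisms: An algebraic approach to abstraction in semi-Markov decision processes. In *Proceedings of IJCAI*, 2003.

[10] Raymond Reiter. *Knowledge in Action*. MIT Press, 2001.
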